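# Solving Fused Multiple Graphical Lasso Problems to High Accuracy Is as Hard as Linear Programming

Claude

*Autonomous unpublished manuscript*

## Abstract

Second order methods often solve the fused multiple graphical Lasso (FGL) problem with few matrix factorizations, and it is natural to ask whether this can be guaranteed. We show that such a guarantee would be a breakthrough for linear programming. A linear program with $L$ stages and $N$ nonzero coefficients per stage reduces, in nearly linear time, to an FGL problem with $L$ graphs on only $\tilde O(\sqrt N)$ nodes. The penalty and the required accuracy are inverse polynomial, and the reduction tolerates Gaussian sampling noise at the usual tuning. Hence an $\tilde O(p^{4-\delta})$ algorithm for $p$ nodes, with polylogarithmic dependence on the penalty, conditioning and accuracy, would solve sparse linear programs in subquadratic time. This holds even for one graph. With exponentially precise data and $p$ above a constant, one edge can switch $2^{\Omega(Lp^2/\log^2p)}$ times along the solution path. Tuning the penalty by validation to exponentially small error is NP-hard for a fixed number of nodes. Finally, covariance selection, the unpenalized fit of a given graph, is equivalent to sparse semidefinite programming of nearly the same dimension.

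## 1 Introduction

Gaussian graphical models for related classes or consecutive periods are often estimated jointly. Given sample covariance matrices $S^{(1)},\dots,S^{(L)}\in\mathbb S^p$, the FGL problem (Yang et al. 2015) is
$$
\min_{\Theta\succ0}\ F_\lambda(\Theta):=\sum_{l=1}^L\Big(-\log\det\Theta^{(l)}+\langle S^{(l)},\Theta^{(l)}\rangle\Big)+\lambda\,\mathcal P(\Theta),\tag{1}
$$
where
$$
\mathcal P(\Theta)=\sum_{l=1}^L\sum_{i\ne j}|\Theta^{(l)}_{ij}|+r\sum_{l=2}^L\sum_{i\ne j}|\Theta^{(l)}_{ij}-\Theta^{(l-1)}_{ij}|.\tag{2}
$$
The usual parameters are $\lambda_1=\lambda$ and $\lambda_2=r\lambda$. Throughout, $r$ is an arbitrary fixed positive rational. The case $L=1$ is the graphical Lasso (Friedman et al. 2008).

Algorithms for such problems include the alternating direction method of multipliers (Danaher et al. 2014) and proximal Newton methods (Hsieh et al. 2011; Yang et al. 2015). Zhang et al. (2019) proposed a regularized proximal point algorithm (rPPA), whose subproblems are solved by a semismooth Newton method with conjugate gradient (CG) steps. Wang et al. (2026) give a recent method of the same kind. In the reported experiments, rPPA reaches high accuracy within 26 outer iterations, and each CG step costs $O(Lp^3)$ operations.

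The theory is much less definite. The rates for rPPA are asymptotic, and global linear rates such as that of Guillot et al. (2012) depend polynomially on a condition number. Mazumder and Hastie (2012) put the cost of existing solvers at $O(p^3)$ to $O(p^4)$ or more. Interior point methods are insensitive to conditioning, but they solve linear systems of order $p^2$. Can the structure of (1) give the same robustness at the cost of a few factorizations of order $p$?

In this paper, we show that it cannot, unless general linear programming is far easier than is now known.

1. **Linear programming** (Theorem 3.1). Each graph in (1) can simulate a stage of a linear program with nearly $p^2$ nonzero coefficients. An $\tilde O(p^a)$ algorithm for (1), with $a\ge2$, therefore solves linear programs with $N$ nonzeros in time $\tilde O(N^{a/2})$. To our knowledge, no exponent below 2 is known, even for sparse linear systems (Cohen et al. 2021; Jiang et al. 2021; Peng and Vempala 2021).
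2. **Paths and tuning** (Theorem 4.1). For $p$ above a constant, one edge can switch $2^{\Omega(Lp^2/\log^2p)}$ times as $\lambda$ varies. Minimizing a validation loss over $\lambda$ to exponentially small error is NP-hard, even for fixed $p$.
3. **Semidefinite programming** (Theorem 5.1). High accuracy covariance selection on $p$ nodes is equivalent to bounded semidefinite programming of order $p$ with $O(p^2)$ nonzeros. The equivalence is up to polylogarithmic factors and the cost of matrix multiplication.

The hard instances have small penalties, ill-conditioned data and dense solutions. The penalty and the conditioning are polynomial in the first result and exponential in the second. We make no claim for a fixed penalty or for sparse solutions.

A regression problem placed in one row of $\Theta$ has only $p$ unknowns. Using nearly all $p^2$ entries raises two difficulties.

(a) The Hessian of the log-determinant is a Kronecker product, so it acts on whole rows and columns at once. We show that submatrices of one fixed Kronecker product nevertheless encode every sparse system.

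(b) The penalty (2) treats all entries alike, so it cannot select a submatrix. We make the selection through the data, by a small perturbation that confines the dual solution to a prescribed face of its feasible set.

The closest earlier results are the nearly linear reductions of Kyng and Zhang (2017) for structured linear systems and of Ding et al. (2022) for two-commodity flow. Our use of a permutation network follows an idea from probabilistically checkable proofs (Polishchuk and Spielman 1994). Exponential paths are known for support vector machines (Gärtner et al. 2012) and the Lasso (Mairal and Yu 2012), whereas the scalar weighted fused Lasso has $O(L^2)$ events (Bento et al. 2018). Encoding circuits in linear programs goes back to Dobkin et al. (1979), and Disser and Skutella (2015) derived NP-hardness from long pivot paths.

Section 2 collects preliminary results. Section 3 gives the reduction from linear programming. Section 4 treats paths and tuning, Section 5 treats covariance selection, and Section 6 concludes.

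**Notations.** Products and inverses of $L$-tuples are componentwise, while inner products and log-determinants are summed. We write $\|\cdot\|$ for the Frobenius norm, $\|\cdot\|_2$ for the largest spectral norm, and $\|E\|_\Omega=\|\Omega^{1/2}E\Omega^{1/2}\|$. A *cell* is a position in a matrix. Constants may depend on $r$. We write $a\lesssim b$, or $a=O^*(b)$, if $|a|\le(2Lp)^{c}\,b$ for a constant $c$. The symbol $\tilde O$ hides polynomials in the bit length of the input entries and in the logarithms of the dimensions, the condition number, the inverse penalty and the inverse accuracy. Matrices of order $n$ can be multiplied in $O(n^\omega)$ operations.

## 2 Preliminaries

For $\Omega\succ0$ and $\Omega^{-1}+E\succ0$, let $t_a$ be the eigenvalues of $\Omega^{1/2}E\Omega^{1/2}$ and put
$$
\mathcal D_\Omega(E):=\langle\Omega,E\rangle-\log\det(\Omega^{-1}+E)-\log\det\Omega=\sum_a\big(t_a-\log(1+t_a)\big).
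$$
Scalar estimates give
$$
\mathcal D_\Omega(E)\ge\tfrac14\min\{1,\|E\|_\Omega^2\},\qquad
\big|\mathcal D_\Omega(E)-\tfrac12\|E\|_\Omega^2\big|\le\|E\|_\Omega^3\quad\text{if }\|E\|_\Omega\le\tfrac12.\tag{3}
$$

### 2.1 Optimality Conditions and Stability of the Solution

Let $\operatorname{Sign}(t)=\{\operatorname{sign}t\}$ for $t\neq0$ and $\operatorname{Sign}(0)=[-1,1]$. The set $\partial\mathcal P(\Theta)$ consists of the symmetric tuples $Z$ with zero diagonals such that
$$
Z^{(l)}_{ij}=u^{(l)}_{ij}+r\big(v^{(l-1)}_{ij}-v^{(l)}_{ij}\big),\quad u^{(l)}_{ij}\in\operatorname{Sign}\big(\Theta^{(l)}_{ij}\big),\quad v^{(l)}_{ij}\in\operatorname{Sign}\big(\Theta^{(l+1)}_{ij}-\Theta^{(l)}_{ij}\big),\tag{4}
$$
where $v^{(0)}=v^{(L)}=0$. Every such $Z$ lies in $\partial\mathcal P(0)$ and satisfies $\langle Z,\Theta\rangle=\mathcal P(\Theta)$.

If $S\succ0$, then (1) has a unique solution $\overline\Theta$, characterized by
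$$
\overline X:=\overline\Theta^{-1}=S+\lambda\overline Z,\qquad\overline Z\in\partial\mathcal P(\overline\Theta).\tag{5}
$$
Since $\langle\overline\Theta,Z-\overline Z\rangle\le0$ on $\partial\mathcal P(0)$, the tuple $\overline Z$ maximizes $\log\det(S+\lambda Z)$ over that set. Convexity of $\mathcal P$ also gives
$$
F_\lambda(\Theta)-F_\lambda(\overline\Theta)\ge\mathcal D_{\overline X}(\Theta-\overline\Theta).\tag{6}
$$

**Lemma 2.1.** *Let $S,\Omega\succ0$, $Z\in\partial\mathcal P(\Omega)$ and $E=S+\lambda Z-\Omega^{-1}$. If $\|E\|_\Omega\le1/2$, then $\|\overline\Theta-\Omega\|_{\Omega^{-1}}\le2\|E\|_\Omega$.*

*Proof.* Let $t$ be the vector of eigenvalues of $\Omega^{-1/2}(\overline\Theta-\Omega)\Omega^{-1/2}$. Take the inner product of $\overline X-\Omega^{-1}=E+\lambda(\overline Z-Z)$ with $\overline\Theta-\Omega$. Monotonicity of $\partial\mathcal P$ yields
$$
\frac{\|t\|^2}{1+\|t\|}\le\sum_a\frac{t_a^2}{1+t_a}\le\|E\|_\Omega\|t\|.
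$$
The claim follows. ∎

### 2.2 Staircase Systems and Permutation Networks

A *staircase system of shape $(L,N,\beta)$*, where $N\ge2$ and $\beta\ge1$, is
$$
G^{(l)}x^{(l)}+H^{(l)}x^{(l-1)}=b^{(l)},\qquad l=1,\dots,L,\tag{7}
$$
with $x^{(0)}$ absent. Each stage has at most $N$ variables, equations and nonzero coefficients. All data are multiples of $2^{-\beta}$ in $[-1,1]$. We abbreviate (7) as $\mathcal Gx=b$.

The system is *feasible* if it has a solution in the cube $\|x\|_\infty\le1$. An *$\varepsilon$-solution* is a point of the cube with $\|\mathcal Gx-b\|_\infty\le\varepsilon$.

For $L=1$ there is no restriction on the pattern. Scaling, slack variables and bisection on the objective reduce any bounded linear program, to additive error $\varepsilon$ in the objective and constraints, to logarithmically many such systems.

**Lemma 2.2.** *By adding variables, (7) can be rewritten with $O(N\beta)$ variables and equations per stage, each equation having the form*
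$$
y_1+y_2+y_3+y_4=b_e,\qquad|b_e|\le1.
$$
*The four variables need not be distinct, and $b_e$ depends linearly on $b$. Only original variables are shared between stages. Solutions in the cube extend to solutions in the cube. A residual $\delta$ in the new equations gives a residual $O(N(\beta+\log N))\,\delta$ in (7).*

*Proof.* The equation $o+o+o+o=0$ defines a zero variable. The equation $x+y+w+w=0$ defines $w=-(x+y)/2$, which provides negation and averaging. By Horner's rule, $\beta$ averages with $x$ or $o$ produce any required multiple of $x$.

Pad a row of (7) with zeros to $2^j\le2N$ terms, and average them in a binary tree with root $w$. Then impose $w+o+o+o=2^{-j}b_i$, where $b_i$ is the right-hand side of the row. Each operation preserves the cube and is nonexpansive in the maximum norm. The depth is $O(\beta+\log N)$, which gives the error bound. ∎

**Proposition 2.1** (Beneš 1965; Waksman 1968). *Every permutation $\pi$ of $\{0,1\}^D$ can be written as $\pi_1\circ\cdots\circ\pi_{2D-1}$, where $\pi_a$ is a permutation that changes at most the bit numbered $\min\{a,2D-a\}$. The factors can be found in $O(D2^D)$ operations.*

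## 3 Reduction from Linear Programming

**Theorem 3.1.** *Given a staircase system of shape $(L,N,\beta)$ and $\varepsilon\in(0,1/2)$, one can compute in time $\tilde O(LN)$ a number $\lambda>0$ and positive definite matrices $S^{(1)},\dots,S^{(L)}$ of order*
$$
p=O\big(\sqrt{N\beta}\,\log(N\beta)\big)
$$
*with the following properties.*

(i) *We have $\|S\|_2=O(1)$. Both $1/\lambda$ and $\|S^{-1}\|_2$ are bounded by a polynomial in $Lp/\varepsilon$. The entries have $O(\beta+\log(Lp/\varepsilon))$ bits.*

(ii) *If the system is feasible, then any $\widehat\Theta$ with $F_\lambda(\widehat\Theta)\le\min F_\lambda+\lambda^4$ yields an $\varepsilon$-solution in time $\tilde O(LN)$.*

(iii) *With probability at least $1-\varepsilon$, statement (ii) remains true when each $S^{(l)}$ is replaced by the sample covariance matrix of $n\ge\lambda^{-2}$ independent observations from $\mathcal N_p(0,S^{(l)})$.*

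Taking $n=\lceil\lambda^{-2}\log p\rceil$ in (iii) gives the usual scaling $\lambda\asymp\sqrt{\log p/n}$ (Rothman et al. 2008). The following consequence is immediate.

**Corollary 3.1.** *Let $a\ge2$ and $a'\ge1$. If (1) can be solved to any given accuracy in time $\tilde O(L^{a'}p^a)$, then feasible staircase systems can be solved in time $\tilde O(L^{a'}N^{a/2})$. An $\tilde O(p^a)$ algorithm for any one fixed $L$ solves all bounded linear programs with $N$ nonzeros in time $\tilde O(N^{a/2})$.*

The reduction is valid for both bit operations and arithmetic operations. For example, suppose that for some fixed $L$ and $\delta>0$, rPPA always finished within $\tilde O(p^{1-\delta})$ eigenvalue decompositions and CG steps. Then sparse linear programs could be solved with a subquadratic number of arithmetic operations.

### 3.1 Encoding a Sparse System in One Matrix Equation

For each $l$, let $\mathcal U_l$ and $\mathcal V_l$ be disjoint sets of cells of an $h\times h$ matrix, with $\mathcal V_L=\emptyset$. A tuple $W$ is *admissible* if
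$$
W^{(l)}=U^{(l)}+r\big(V^{(l-1)}-V^{(l)}\big),\qquad V^{(0)}=0,\tag{8}
$$
where $U^{(l)}$ and $V^{(l)}$ are supported on $\mathcal U_l$ and $\mathcal V_l$ and have entries in $[-1,1]$. These matrices need not be symmetric. We will take $p=5h$.

**Proposition 3.1.** *Given (7), one can construct in time $\tilde O(LN)$ an integer $h=O(\sqrt{N\beta}\log(N\beta))$, sets $\mathcal U_l,\mathcal V_l$, a tuple $C$ with entries in $[-1,1]$, and $k\times h$ matrices*
$$
A_0=[A_1,\ cI_k],\qquad B=[B_1,\ I_k],
$$
*with $c$ a positive integer, such that the following hold for every $s\in[1/2,1]$.*

(i) *Each row and column of $A_0$ and $B$ has $O(1)$ nonzero entries, all of size $O(1)$.*

(ii) *Each variable of $x^{(l)}$ has a designated cell in $\mathcal U_l$, called its port. Every solution of $\mathcal Gx=sb$ in the cube is the vector of port values of an admissible $W$ with $A_0WB^T=sC$.*

(iii) *The port values $x$ of any admissible $W$ satisfy $\|\mathcal Gx-sb\|_\infty\lesssim\|A_0WB^T-sC\|$. This does not require the bounds on the entries of $U$ and $V$.*

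*Proof.* Apply Lemma 2.2, and choose $q=2^d\ge4$ with $q^2$ a sufficiently large multiple of $N\beta$.

*Labels.* In stage $l$, label the cells of a $q\times q$ array $W_0$ by variables. Each equation receives four cells in one column, in rows $4i+1,\dots,4i+4$ for some $i$. They are labelled by its four variables.

Reserve two further sets of $N$ cells, the same in all stages. The set with the parity of $l$ holds the ports of $x^{(l)}$. The other is labelled by $x^{(l-1)}$, in the positions used in stage $l-1$. Remaining cells are labelled by the zero variable.

Let $\pi$ cyclically permute each class of equally labelled cells. A cell has a $2d$-bit address, so Proposition 2.1 gives $\pi=\pi_1\circ\cdots\circ\pi_J$ with $J=4d-1$. Let $\mathcal F_a$ be the operation on arrays that flips the address bit belonging to $\pi_a$. It is a left or right multiplication by a permutation matrix that does not depend on $\pi$.

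*Expressions.* Introduce arrays $W_1,\dots,W_{J-1}$ and $W_*$, and set $W_J=W_0$. Let $D_0$ be block diagonal with $4\times4$ all-ones blocks. Consider the matrix expressions
$$
W_a-W_{a-1},\quad W_a-\mathcal F_a(W_{a-1})\quad(1\le a\le J),\qquad D_0W_0,\qquad W_0\pm W_*/r.\tag{9}
$$
We impose conditions on selected entries of them.

- At each cell and for each $a$, the first expression vanishes if $\pi_a$ fixes the cell. Otherwise the second vanishes.
- At one cell of each equation, $D_0W_0$ equals $sb_e$.
- The expression $W_0+W_*/r$ vanishes at the ports of $x^{(l)}$ if $l<L$. The expression $W_0-W_*/r$ vanishes at the reserved cells of $x^{(l-1)}$ if $l>1$.

The first group says $W_a=W_{a-1}\circ\pi_a$. Hence $W_0=W_0\circ\pi$, so equally labelled cells agree. The second group imposes the equations.

Put all cells of $W_0,\dots,W_{J-1}$ in $\mathcal U_l$. For $l<L$, let $\mathcal V_l$ consist of the cells of $W_*$ in the port positions of $x^{(l)}$. By (8), the third group equates the copies of $x^{(l)}$ in stages $l$ and $l+1$ with $V^{(l)}$.

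*One matrix equation.* Each expression $e$ in (9) has the form $\sum_aA_{ea}W_aB_{ea}^T$ with at most two terms, and each array occurs in $O(1)$ expressions. Set both factors to zero for absent terms, and define
$$
A_1=[A_{ea}],\qquad B_1=[B_{ea}],\qquad W'=\operatorname{Diag}(W_0,\dots,W_{J-1},W_*).
$$
The diagonal blocks of the $k\times k$ matrix $A_1W'B_1^T$ are the expressions (9), where $k=O(qd)$. For admissible arrays, all its entries are bounded by a constant integer $c$.

Let $W=\operatorname{Diag}(W',W'')$ with $W''$ of order $k$. Then
$$
A_0WB^T=A_1W'B_1^T+cW''.
$$
Add to $\mathcal U_l$ exactly those cells of $W''$ at which no condition is imposed. Let $C^{(l)}$ contain the numbers $b_e$ at their cells and zeros elsewhere. The matrix $W''$ can cancel every unwanted entry and vanishes at every imposed one. This proves (i) and (ii).

If the residual has norm $\delta$, each imposed condition holds within $\delta$. Equally labelled cells then differ by $O(q^2J\delta)$, also across consecutive stages. Lemma 2.2 gives (iii). ∎

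### 3.2 Selecting a Face of the Dual Feasible Set

Split the $p=5h$ nodes into groups of sizes $4h$ and $h$. For a symmetric matrix $Z$, cut the block $Z_{12}$ into four $h\times h$ blocks $Z_1,\dots,Z_4$. Define
$$
A=\tfrac12[-A_0,\ A_0,\ -A_0,\ A_0],\qquad W(Z)=\tfrac12(-Z_1+Z_2-Z_3+Z_4),
$$
so that $AZ_{12}B^T=A_0W(Z)B^T$. Blocks 1 and 2 serve the odd stages, and blocks 3 and 4 serve the even stages.

---

**Algorithm 1.** Construction of the FGL instance

Choose an integer $M\ge(2Lp)^{c_1}$ such that $MA$ and $MB$ are integral, where $c_1$ is a sufficiently large constant. Put $\eta=M^{-7}$ and $\lambda_0=M^{-12}$.

**Step 1.** Obtain $R_1$ from $I_{4h}$ by replacing its last $k$ rows with $MA$. Obtain $R_2$ from $I_h$ in the same way, using $MB$. Set $R=\operatorname{Diag}(R_1,R_2)$ and $\Sigma_0=(R^TR)^{-1}$.

**Step 2.** Let $\Pi^{(l)}$ have zero diagonal and all other entries equal to $l$. For each $l$, make the following changes in both blocks serving stage $l$, and in their transposes:

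- set $\Pi^{(l)}=0$ on $\mathcal U_l$;
- set $\Pi^{(l+1)}=l$ on $\mathcal V_l$.

**Step 3.** Let $T^{(l)}$ be symmetric and zero except for the lower right corner $2C^{(l)}/c$ of $T^{(l)}_{12}$ and its transpose. Output
$$
S^{(l)}=\Sigma_0-\eta\,\Sigma_0\Pi^{(l)}\Sigma_0-\lambda_0T^{(l)}.
$$

---

Note that $AT_{12}B^T=C$. The last $k$ columns of $A$ and of $B$ form positive multiples of the identity. Block triangular inversion therefore shows that $R^{-1}$ has $O(1)$ entries per row and column, all of size $O(1)$. Thus $\|R^{-1}\|_2=O(1)$ and $\|R\|_2=O(M)$, and the algorithm takes $O(Lp^2)$ arithmetic operations.

Define the reference point
$$
\Omega^{(l)}=R^TR+\eta\,\Pi^{(l)}.
$$

**Lemma 3.1.** *Each off-diagonal entry of $\Omega$, and each difference of such entries in consecutive graphs, is zero or at least $\eta$ in magnitude. As $Z$ ranges over $\partial\mathcal P(\Omega)$, the blocks $Z_{11}$ and $Z_{22}$ are constant, and $W(Z)$ ranges over exactly the admissible tuples.*

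*Proof.* The matrix $R^TR$ is integral, block diagonal and independent of $l$, and $\eta L\le1/2$. This gives the first claim.

The stages served by one block differ by at least two, and $\mathcal U_l\cap\mathcal V_l=\emptyset$. Hence the only off-diagonal zeros and consecutive equalities are those created on $\mathcal U_l$ and $\mathcal V_l$. These leave $u^{(l)}$ and $v^{(l)}$, respectively, free in (4). All other multipliers are fixed.

The two blocks of a pair have the same pattern, so their fixed multipliers cancel in $W(Z)$. Half the difference of two free multipliers ranges over $[-1,1]$. This is (8). ∎

**Proposition 3.2.** *Let $\lambda=\lambda_0/s$ with $s\in[1/2,1]$, and put $\rho(Z)=\|AZ_{12}B^T-sC\|$. Suppose that $\|\widetilde S-S\|_\Omega\le\lambda_0M$. Then $\frac12\Omega^{-1}\preceq\widetilde S\preceq2\Omega^{-1}$, and the solution (5) for the data $\widetilde S$ satisfies*
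$$
\|\overline\Theta-\Omega\|_{\Omega^{-1}}\lesssim\lambda M^2,\qquad\overline Z\in\partial\mathcal P(\Omega),\qquad\rho(\overline Z)^2\le\min_{Z\in\partial\mathcal P(\Omega)}\rho(Z)^2+O^*(M^{-1}).
$$

*Proof.* Write $\Omega=R^T(I+K)R$, where $K=\eta R^{-T}\Pi R^{-1}$ and $\|K\|\lesssim\eta$. Then $\|E\|_\Omega=(1+O^*(\eta))\|RER^T\|$ for every $E$. Moreover,
$$
R\big(\Omega^{-1}-\Sigma_0+\eta\Sigma_0\Pi\Sigma_0\big)R^T=(I+K)^{-1}-I+K
$$
has norm $O^*(\eta^2)$. It follows that
$$
E(Z):=\widetilde S+\lambda Z-\Omega^{-1}=\lambda(Z-sT)+E_0,\qquad\|E_0\|_\Omega\lesssim\lambda M.\tag{10}
$$
In particular, $\|E(Z)\|_\Omega\lesssim\lambda M^2$ on $\partial\mathcal P(0)$. Taking $Z=0$ gives the bounds on $\widetilde S$. Lemma 2.1 gives the bound on $\|\overline\Theta-\Omega\|_{\Omega^{-1}}$.

Since $\|\Omega\|_2=O(M^2)$, we get $\|\overline\Theta-\Omega\|\lesssim M^{-8}$, so this norm is below $\eta/4$. By Lemma 3.1, all nonzero off-diagonal entries and consecutive differences of $\Omega$ keep their signs in $\overline\Theta$. Hence $\overline Z\in\partial\mathcal P(\Omega)$.

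On this face $\langle\Omega,Z\rangle$ is constant. Because $\overline Z$ maximizes $\log\det(\widetilde S+\lambda Z)$, it minimizes $\mathcal D_\Omega(E(Z))$ there. By (3) and (10), uniformly on the face,
$$
\frac{2\mathcal D_\Omega(E(Z))}{\lambda^2M^4}
=\frac{\|R(Z-sT)R^T\|^2}{M^4}+O^*(M^{-1}).
$$
Only the rows $MA$ and $MB$ of $R$ contribute at leading order. The right-hand side therefore equals
$$
\|AZ_{11}A^T\|^2+\|BZ_{22}B^T\|^2+2\rho(Z)^2+O^*(M^{-1}).
$$
The first two terms are constant on the face, which proves the last claim. ∎

### 3.3 Proof of Theorem 3.1

Apply Proposition 3.1 and Algorithm 1, with $\lambda=\lambda_0$ and $M$ of the order of a sufficiently large power of $2Lp/\varepsilon$. Part (i) follows from the construction and Proposition 3.2.

For (ii), allow any $\widetilde S$ as in Proposition 3.2. Feasibility and Lemma 3.1 give $\min\rho=0$, so $\rho(\overline Z)\lesssim M^{-1/2}$. The port values $\bar x$ of $W(\overline Z)$ lie in the cube and satisfy $\|\mathcal G\bar x-b\|_\infty\lesssim M^{-1/2}$.

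We recover them without inverting a dense matrix. By (3) and (6), $\|\widehat\Theta-\overline\Theta\|_{\overline X}\le2\lambda^2$. Hence $\|\widehat\Theta^{-1}-\overline X\|\lesssim\lambda^2$, and $\widehat\Theta=R^T(I+\widehat K)R$ with $\|\widehat K\|\lesssim\eta$. The first order expansion of $(I+\widehat K)^{-1}$ shows that
$$
\widehat Z:=\lambda^{-1}\big(2\Sigma_0-\Sigma_0\widehat\Theta\Sigma_0-\widetilde S\big)
\quad\text{satisfies}\quad\|\widehat Z-\overline Z\|\lesssim\eta^2/\lambda=M^{-2}.
$$
Since $\Sigma_0$ is sparse, computing $\widehat Z$ takes $O(Lp^2)$ operations at $O(\log M)$ bits of precision. Clip the port values of $W(\widehat Z)$ to $[-1,1]$. The result has residual $O^*(M^{-1/2})\le\varepsilon$.

For (iii), the second moments of the Wishart distribution give
$$
\mathbb E\|\widetilde S-S\|^2_{S^{-1}}=Lp(p+1)/(n-1).
$$
Since $\Omega\preceq2S^{-1}$, Markov's inequality shows that $\|\widetilde S-S\|_\Omega\le\lambda M$, except with probability $O(Lp^2/M^2)\le\varepsilon$. ∎

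## 4 Solution Paths and Parameter Selection

Zhang et al. (2019) point out that good regularization parameters are difficult to find in practice. We now show that this is also true in the worst case. Let $\overline\Theta(\lambda)$ denote the solution of (1).

**Theorem 4.1.** *There are constants $p_0$ and $c_0>0$, depending only on $r$, such that the following hold for positive definite rational data.*

(i) *For all $p\ge p_0$ and $L\ge1$, there is an instance in which one entry $\overline\Theta^{(1)}_{ij}(\lambda)$ switches between zero and nonzero at least $2^{c_0Lp^2/\log^2p}$ times on an interval $[\lambda_0,2\lambda_0]$.*

(ii) *It is NP-hard to decide whether a given edge is selected for some $\lambda$ in a given interval.*

(iii) *Given a validation tuple $S_{\rm val}\succ0$ and a tolerance written in binary, it is NP-hard to find $\lambda$ in a given interval that minimizes, within the tolerance,*
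$$
V(\lambda)=-\log\det\overline\Theta(\lambda)+\langle S_{\rm val},\overline\Theta(\lambda)\rangle.
$$

*Parts (ii) and (iii) hold for $p=p_0$ with $L$ growing, and also for $L=1$ with $p$ growing.*

For comparison with (i), there are only $2^{Lp(p-1)/2}$ tuples of graphs.

The proof makes one edge follow a computation. A *max-program* with input $s\in[1/2,1]$ is a sequence
$$
y_0=1,\qquad y_1=s,\qquad y_j=\max\{\ell_j,\ell'_j\}\quad(2\le j\le m).
$$
Each of $\ell_j,\ell_j'$ combines at most two earlier values with coefficients in $\{0,\pm\frac12,\pm1,\pm2\}$. For every input, all values must lie in $[-1,1]$, and the output $y_m$ must lie in $[0,1]$. The program has *shape $(L,N)$* if its steps split into $L$ consecutive groups of size at most $N$, with at most $N$ values needed across each cut.

**Proposition 4.1.** *Given a max-program of shape $(L,N)$ with $N\ge2$, one can construct in polynomial time an FGL instance with $p=O(\sqrt N\log N)$, a number $\lambda_0$ and an entry $\theta(\lambda)=\overline\Theta^{(1)}_{ij}(\lambda)$ such that, for $\lambda=\lambda_0/s$,*
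$$
y_m(s)=0\ \Rightarrow\ \theta(\lambda)=0,\qquad y_m(s)=1\ \Rightarrow\ \theta(\lambda)\ge c_2\lambda_0.
$$
*Here $c_2>0$ is a constant. The conclusions of Proposition 3.2 hold for this instance.*

*Proof.* Treat the $y_j$ as unknowns, and write $y^*_j$ for the true values. With further unknowns in $[-1,1]$, impose
$$
\begin{gathered}
y_1=s,\qquad y_j-\ell_j=4(w_j+y_0),\qquad y_j-\ell_j'=4(w_j'+y_0)\quad(j\ge2),\\
a_j=\tfrac18y_j+\tfrac1{64}a_{j+1}\quad(1\le j\le m,\ a_{m+1}=0),\\
f=\tfrac12s-\tfrac18y_0+\tfrac1{64}a_1,\qquad z=y_m-\tfrac12y_0.
\end{gathered}\tag{11}
$$
The true values extend to a solution in the cube, with $0<f^*<1$ and $|z^*|\le1/2$.

Divide the equations by 8, copy values across the cuts, and number the groups backwards. This gives a system $\mathcal Gx=sb$ of shape $(L,O(N),O(1))$, with $z$ in stage 1.

*The instance.* We make two changes to the construction of Section 3.

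First, add the expression $\kappa W_0$ to (9) and require it to vanish at the port of $f$. Here $\kappa=64^{-m}(2Lp)^{-c_3}$ for a large constant integer $c_3$. This adds $\kappa^2f^2$ to $\rho^2$. Take $M$ of the order of $\kappa^{-4}(2Lp)^{c_1}$.

Second, consider the port of $z$, which has one copy in each of blocks 1 and 2. At the copy in block 1, reset $\Pi^{(1)}$ to 1. Let $(i,j)$ be the copy in block 2. On the resulting face, the port value is $z=(u^{(1)}_{ij}-1)/2$.

For the analysis, let $\mathcal P'$ be $\mathcal P$ with the weights of $|\Theta^{(1)}_{ij}|$ and $|\Theta^{(1)}_{ji}|$ doubled. Its multiplier $u^{(1)}_{ij}$ ranges over $[-2,2]$, so the true solution of (11) is represented in $\partial\mathcal P'(\Omega)$. The proof of Proposition 3.2 applies unchanged to both penalties, with constants independent of $\kappa$. Mark the solution for $\mathcal P'$ by primes, and write $u'$ and $\bar u$ for the two multipliers at this entry.

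*The relaxed problem follows the program.* By Proposition 3.2,
$$
\rho(Z')^2\le\kappa^2(f^{*2}+\kappa^2).
$$
Hence the port values of $W(Z')$ satisfy (11) within some $\delta\lesssim\kappa$, and $f\le f^*+\delta$.

Put $e_0=1-y_0\ge0$ and $e_j=y_j-y_j^*$ for $j\ge1$. Since $w_j,w'_j\ge-1$, we obtain
$$
e_j\ge-8\sum_{t<j}|e_t|-\delta,\qquad\sum_j64^{-j}e_j\le O(\delta).
$$
Using $|e|=e+2\max\{-e,0\}$ gives
$$
\sum_j64^{-j}|e_j|\le O(\delta)+\tfrac{16}{63}\sum_j64^{-j}|e_j|.
$$
Thus $|e_j|=O(64^m\delta)$. For large $c_3$, it follows that $|u'-2y_m^*|\le1/8$.

*The edge.* If $y_m^*=0$, then $|u'|<1$. So the entry $\theta'$ of $\Theta'$ vanishes, and $Z'\in\partial\mathcal P(\Theta')$. By uniqueness, $\overline\Theta=\Theta'$ and $\theta(\lambda)=0$.

If $y_m^*=1$, then $\gamma:=u'-\bar u\ge7/8$ and $\theta'\ge0$. The fusion multipliers at this entry are fixed on both faces. Hence $E=X'-\overline X$ satisfies $\|E\|^2\ge2\lambda^2\gamma^2$.

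Apply monotonicity to all the other penalty terms, which are common to the two problems. This gives
$$
-\operatorname{tr}(\overline\Theta E\Theta'E)=\langle E,\Theta'-\overline\Theta\rangle\ge2\lambda\gamma\big(\theta'-\theta(\lambda)\big)\ge-2\lambda\gamma\,\theta(\lambda).
$$
Both $\overline\Theta$ and $\Theta'$ dominate a positive constant multiple of the identity, because $\Omega$ does. Therefore $\theta(\lambda)\ge c_2\lambda_0$.

Finally, $\log M=O(m+\log(Lp))$, so the construction takes polynomial time. ∎

*Proof of Theorem 4.1.* Consider the tent map iterates
$$
g_1=2(2s-1)-1,\qquad g_{j+1}=\max\{2g_j-1,\,-2g_j-1\}.
$$

(i) The function $g_n$ alternates between $-1$ and $1$ at $2^{n-1}+1$ equally spaced points of $[1/2,1]$. Take the output $\max\{0,g_n\}$, with $N$ a small constant multiple of $p^2/\log^2p$ and $n=LN-O(1)$. Apply Proposition 4.1, and add isolated nodes to reach exactly $p$.

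(ii) Split $[1/2,1]$ into $2^n$ equal intervals. At their midpoints, the sign vector of $(g_1,\dots,g_n)$ takes every value in $\{-1,1\}^n$, and $|g_j|\ge2^{-n}$ for all $j$.

Given a 3-CNF formula, replace its literals by $\pm g_j$, its disjunctions by maxima and its conjunction by a minimum. Call the resulting function $\phi(s)$. If $\phi(s)>0$, the signs of the $g_j$ give a satisfying assignment, with zeros resolved arbitrarily. If the formula is satisfiable, then $\phi\ge2^{-n}$ at some midpoint.

Use the output $\min\{1,\max\{0,2^n\phi\}\}$, computed by $n$ clipped doublings. By Proposition 4.1, the edge is selected somewhere in $[\lambda_0,2\lambda_0]$ exactly when the formula is satisfiable.

Recomputing $g_j$ for each literal keeps only $O(1)$ values in use at a time. With one step per group, $p$ is constant. With a single group, $L=1$.

(iii) For the same instance, let $S_{\rm val}$ be $\Omega^{-1}$ with $M^{-3}$ subtracted at $(i,j)$ and $(j,i)$ in the first graph. It is positive definite because $\|\Omega\|_2=O(M^2)$. Since $\Omega^{(1)}_{ij}=0$,
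$$
V(\lambda)=\text{const}+\mathcal D_{\Omega^{-1}}\big(\overline\Theta(\lambda)-\Omega\big)-2M^{-3}\theta(\lambda).
$$
The middle term is $O^*(M^{-20})$ by Proposition 3.2. If the formula is satisfiable, the last term is at most $-2c_2M^{-15}$ somewhere in the interval.

In that case every $M^{-16}$-optimal $\lambda$ has $\theta(\lambda)>0$. Hence $\phi(\lambda_0/\lambda)>0$, which yields a satisfying assignment. ∎

## 5 Covariance Selection and Semidefinite Programming

After a graph has been selected, one often refits it without a penalty. This is *covariance selection* (Dempster 1972). Given a graph on $p$ nodes and a dyadic matrix with $\varepsilon I\preceq S\preceq I$, the task is to minimize $-\log\det\Theta+\langle S,\Theta\rangle$ within $\varepsilon$, over $\Theta\succ0$ supported on the edges and the diagonal.

By the *sparse SDP problem of order $n$* we mean the following. We are given equations $\mathcal G(Y)=b$ in the entries of $Y\in\mathbb S^n$, with $O(n^2)$ nonzero coefficients and dyadic data in $[-1,1]$. They have a solution with $-I\preceq Y\preceq I$. We must find a matrix in this interval with $\|\mathcal G(Y)-b\|_\infty\le\varepsilon$. As before, scaling and bisection cover bounded problems with a linear objective.

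**Theorem 5.1.** *Each of these two problems in dimension $n$ can be solved by $\tilde O(1)$ calls to the other in dimension $\tilde O(n)$, together with $\tilde O(n^\omega)$ arithmetic operations. The calls use $\tilde O(1)$ bits per entry and $\tilde O(1)$ bits of accuracy.*

*Proof.* **From SDP to covariance selection.** Let $\delta>0$ be a small dyadic number. Consider the equations
$$
\mathcal G(Y)=\tau b,\qquad Q=I-\tfrac14\operatorname{Diag}\big((\tau+\delta)I-Y,\ (\tau+\delta)I+Y\big)\tag{12}
$$
in the unknowns $(Y,\tau,Q)$. There is a known solution with $(Y,\tau)=(0,0)$, and another solution with $\tau=1$. Both have $\|Q\|_2\le1-\delta/4$.

Apply Proposition 3.1 with $L=r=1$, placing the ports of $Q$ as a square submatrix of $W_0$. Let $W'_0$ and $W'_1$ be the values of $W'$ for these two solutions.

Let $D_1$ be diagonal, with entry 1 on the rows occupied by $Q$ and entry $\nu$ elsewhere. Define $D_2$ in the same way for the columns. If $\nu$ is a sufficiently large multiple of $h^2/\delta^2$, then
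$$
\|D_1^{-1/2}W'_aD_2^{-1/2}\|_2\le1-\delta/4+h/\sqrt\nu\le1,\qquad a=0,1.
$$
Put $G_1=[I;A_1]$ and $G_2=[I;B_1]$, where the blocks are stacked vertically. Define
$$
X(W')=\begin{pmatrix}G_1D_1G_1^T&G_1W'G_2^T\\G_2W'^TG_1^T&G_2D_2G_2^T\end{pmatrix}+\mu I.
$$
Then $X(W'_a)\succeq\mu I$ for $a=0,1$. Take $S=X(W'_0)$, and let $p=\tilde O(n)$ be its order. A final rescaling, which we suppress, gives $S\preceq I$.

The edges of the graph are:

- all pairs within either diagonal block;
- the cells of $W'$ outside its diagonal blocks;
- the cells of $A_1W'B_1^T$ at which a condition is imposed.

The inverse $\overline X$ of the optimal matrix agrees with $S$ on the edges and the diagonal, and so does $X(W'_1)$. Hence $\langle\overline X^{-1},X(W'_1)\rangle=p$, which implies
$$
X(W_1')\preceq p\,\overline X.\tag{13}
$$

Let $K_1=[-A_1,I]$ and $K_2=[-B_1,I]$. Then $K_a\overline X_{aa}K_a^T=\mu K_aK_a^T$. Positive semidefiniteness gives
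$$
\|K_1\overline X_{12}\|_2+\|\overline X_{12}K_2^T\|_2=O(\sqrt{\mu\nu}).
$$
Let $W'$ now be the upper left block of $\overline X_{12}$. The lower right block is then $A_1W'B_1^T+O(\sqrt{\mu\nu})$. By Proposition 3.1(iii), the port values $(Y,\tau,Q)$ of $W'$ satisfy (12) with residual $O^*(\sqrt{\mu\nu})$. Choose $\mu$ as a sufficiently high power of $\delta/p$.

The principal submatrix of $\overline X$ containing $Q$ has diagonal blocks $(1+\mu)I$. So $\|Q\|_2\le1+\mu$, and therefore $\|Y\|_2\le\tau+\frac32\delta$.

For each of the $2n$ diagonal cells of $Q$, take the difference of the coordinate vectors belonging to its row and its column. Sum the quadratic forms in (13) over these vectors. Up to the residual, this gives
$$
n(1+\delta+4\mu)\le pn(\tau+\delta+4\mu),
$$
so $\tau+2\delta\ge1/p$.

Consequently $Y/(\tau+2\delta)$ lies between $-I$ and $I$, and its residual is at most $3p\delta$. It suffices to take $\delta$ of the order of a fixed power of $\varepsilon/n$. By (3) and (6), inverting a sufficiently accurate solution gives $\overline X$ within $\mu$, which does not affect these estimates.

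**From covariance selection to SDP.** Pad $p$ to a power of two. The optimal $\Theta$ maximizes $(\det\Theta)^{1/p}$ subject to its zero pattern and $\langle S,\Theta\rangle=p$. The maximum lies in $[1,1/\varepsilon]$.

We use a standard representation (Ben-Tal and Nemirovski 2001, Section 4.2). For $\Theta\succeq0$, the inequality $(\det\Theta)^{1/p}\ge t$ holds exactly when some lower triangular $\Gamma$ satisfies
$$
\begin{pmatrix}\Theta&\Gamma\\\Gamma^T&\operatorname{Diag}(\Gamma_{11},\dots,\Gamma_{pp})\end{pmatrix}\succeq0,\qquad\Big(\prod_i\Gamma_{ii}\Big)^{1/p}\ge t.
$$
The geometric mean is expressed by a binary tree of $p-1$ semidefinite constraints of order two. We obtain a semidefinite block of order $O(p)$ and equations with $O(p^2)$ nonzeros. Since $\Gamma_{ii}\le\Theta_{ii}\le p/\varepsilon$, the block is polynomially bounded and can be mapped affinely into $[-I,I]$.

There is a strictly feasible point with smallest eigenvalue at least a constant times $1/p$. To obtain it, take $\Theta=(p/\operatorname{tr}S)I$ and $\Gamma=I/2$, and halve the values at each level of the tree.

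Now bisect on $t$, checking each returned matrix. Apart from the equation fixing $t$, the equations only prescribe zeros, copies and one normalization. A residual $\delta$ in them can therefore be removed by a change of size $\delta\cdot\mathrm{poly}(p/\varepsilon)$. Mixing in the strictly feasible point restores semidefiniteness, with a loss of the same form. Thus $\delta=1/\mathrm{poly}(p/\varepsilon)$ gives an $\varepsilon$-optimal $\Theta$. ∎

## 6 Conclusion

The Kronecker structure of the log-determinant makes each step of a solver inexpensive, but it does not prevent the FGL problem from encoding an arbitrary staircase linear program of nearly its own size. Unless sparse linear programming can be solved in subquadratic time, a worst-case bound of order $p^{4-\delta}$ must therefore restrict the data, or depend more than polylogarithmically on the penalty, the conditioning or the accuracy. With exponentially precise data, the same construction gives exponentially long paths and NP-hard tuning for a fixed number of nodes. For covariance selection it gives an equivalence with sparse semidefinite programming. We have not proved a converse reduction of nearly linear size from the FGL problem to linear programming, and we leave this open.
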